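# A Note on (1+ε)-Approximate Extended Formulations of Size O(n log(1/ε)) for OWL Norms and Weak Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S\subseteq\mathbb R^n$ be nonnegative, convex and closed under sorting. Sorting networks describe the convex hull of the signed permutations of $S$ with $O(n\log n)$ additional linear constraints, and this order is optimal for exact linear descriptions. We show that $O(n\log k)$ additional constraints describe the hull within a factor $1+1/k$, for any $2\le k\le n$. The same system is exact when $S$ is $k$-sparse, so it contains the known $O(n\log n)$ and $O(n\log k)$ bounds as special cases.

Consequently, for $0<\varepsilon\le 1/2$, every ordered weighted $\ell_1$ (OWL) ball has a $(1+\varepsilon)$-approximate linear formulation of size $O(n\log\min\{n,1/\varepsilon\})$. We prove a matching lower bound for the weights $(n,\dots,1)$. Size $O(n\log(1/\varepsilon))$ also gives factor $1+\varepsilon$ for the smooth OWL norms with $p=2$, and factor $2+\varepsilon$ for every symmetric norm. The implied constants are large.

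## 1 Introduction

Many sparsity-inducing norms are *symmetric*: permuting the coordinates or changing their signs leaves them unchanged. A basic example is the OWL norm [19],

$$\|x\|_w:=\sum\nolimits_{i\in[n]}w_i|x|^\downarrow_i,\qquad w_1\ge\dots\ge w_n\ge0,\quad w_1>0,$$

where $|x|^\downarrow$ lists the magnitudes of the entries in decreasing order. The $k$-support and smooth OWL norms [13, 17] are others.

The unit ball of such a norm has the form $\mathcal P_\pm(S)$, the convex hull of all signed permutations of the points of a set $S$. Lim [11, Theorem 3.1], building on Goemans [6] and on Kaibel and Pashkovich [8], models $\mathcal P_\pm(S)$ by adding $O(n\log n)$ variables and linear constraints to a description of $S$. For the $k$-sparse set $S$ of the $k$-support norm he lowers this to $O(n\log k)$ [11, Proposition 3.3].

Goemans's lower bound rules out a smaller order for exact linear formulations. We determine how much can be saved when a relative error is allowed. For $n\ge2$ and $0<\varepsilon\le1/2$ we prove the following.

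- If $S$ is nonnegative, convex and closed under sorting, then $O(n\log k)$ additional variables and linear constraints describe $\mathcal P_\pm(S)$ within a factor $1+1/k$. There is no error if $S$ is $k$-sparse (Theorem 3.1 and Corollary 3.2).
- The worst-case size of a $(1+\varepsilon)$-approximate linear formulation of an OWL ball is $\Theta(n\log\min\{n,1/\varepsilon\})$ (Proposition 4.1). At any fixed accuracy it is linear in $n$.
- Linear formulations of size $O(n\log(1/\varepsilon))$ achieve factor $1+\varepsilon$ for every smooth OWL norm with $p=2$, and factor $2+\varepsilon$ for every symmetric norm (Propositions 4.2 and 4.3).

We combine two constructions. The first has linear size but loses a factor 4. The second runs a network that sorts all but a small fraction of the entries, and applies the first only to the entries left behind.

**Earlier work.** Kim, Tawarmalani and Richard [9] convexify general permutation-invariant sets through majorization constraints, at size $O(n^2)$ or $O(n\log n)$. Szusterman [18] recently recovered Goemans's bound from a communication protocol.

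The standard approximation of an OWL norm keeps the sum of the $t$ largest entries only for geometrically spaced $t$ [4]. Each such sum takes $O(n)$ constraints [14], for a total of $O(\varepsilon^{-1}n\log n)$, which does not improve on the exact bound. Ben-Tal and Nemirovski [3] proved that $\Theta(n\log(1/\varepsilon))$ is the right size for the Euclidean ball. We know of no published $o(n\log n)$ bound for general OWL norms, even at constant accuracy.

The idea of sorting approximately with expanders is due to Ajtai, Komlós and Szemerédi [1]. Our Lemmas 3.3 and 3.4 are variants of their near-sorters and of the separators built from large sorters in Chvátal's notes [5]. The recursion in Section 2 follows the pattern of linear-size superconcentrators [15]. Our contributions are the linear-size relaxation of weak majorization and its use to absorb the errors of a near-sorter.

**Preliminaries.** The *size* of a formulation is its number of variables plus constraints. A formulation is *$\alpha$-approximate* for $K$ if it projects onto a set $Q$ with $K\subseteq Q\subseteq\alpha K$. All implied constants are absolute. We write $x(T)=\sum_{i\in T}x_i$ and
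$$\mathcal D=\{y\in\mathbb R^n:y_1\ge\dots\ge y_n\ge0\}.$$

For $x\ge0$ and real $t\ge0$, let

$$\operatorname{top}_t(x):=\max\Big\{\langle a,x\rangle:0\le a\le1,\ \sum\nolimits_i a_i\le t\Big\}=\min_{\theta\ge0}\Big\{t\theta+\sum\nolimits_i(x_i-\theta)_+\Big\}.\tag{1}$$

This function is sublinear in $x$ and linear on $\mathcal D$. It is concave and nondecreasing in $t$, and vanishes at $t=0$. By the second expression, an upper bound on $\operatorname{top}_t(x)$ has a formulation of size $O(n)$.

We write $x\prec_w y$ (weak majorization) if $\operatorname{top}_t(x)\le\operatorname{top}_t(y)$ for all $t$. It suffices to check $t\in[n]$. We use the classical identity (see [12] or [9, Section 2])

$$\mathcal P_\pm(\{y\})=\{x:|x|\prec_w y\}\qquad\text{for }y\in\mathcal D.\tag{2}$$

A *network* is a sequence of comparators, with fixed relabelings of the wires allowed between them. Sorting $m$ wires takes $O(m\log m)$ comparators [1]. Following [6], the *relaxation* of a network has a nonnegative variable for each wire segment. A comparator with inputs $\alpha_1,\alpha_2$ and outputs $\beta_1,\beta_2$ is replaced by

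$$\beta_1+\beta_2=\alpha_1+\alpha_2,\qquad\beta_1\ge\alpha_1,\qquad\beta_1\ge\alpha_2.$$

An actual run on a nonnegative input satisfies these constraints.

Let $\mathcal N(T)$ be the set of outputs of a network $\mathcal N$ that carry a one on input $\mathbf 1_T$. Every solution of the relaxation with input $x$ and output $z$ satisfies

$$x(T)\le z(\mathcal N(T)).\tag{3}$$

To see this, mark the segments that carry a one on input $\mathbf 1_T$. At each comparator, the marked input variables sum to at most the marked output variables.

Finally, we need expanders. For every integer $a\ge1$, the Margulis–Gabber–Galil graph is an 8-regular multigraph on $a^2$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ [7, Theorem 8.2]. Adding $8I$ to its adjacency matrix and taking a power gives the following.

**(E)** *For $0<\lambda\le1/2$ there is a power of 16, $16\le\Delta(\lambda)\le\lambda^{-O(1)}$, with this property. For every power of four $N$, some $\Delta(\lambda)$-regular multigraph on $N$ vertices has a symmetric transition matrix $P$ with $\|P-\frac1N\mathbf 1\mathbf 1^\top\|\le\lambda$.*

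We regard each vertex as having $\Delta$ outgoing and $\Delta$ incoming arcs.

## 2 Coarse Formulations via Expander Walks

We first model $x\prec_w y$ up to a constant factor. The plan is to replace $x$ by a vector of a quarter of the length that holds about $D$ copies of each large entry of $x$, and then to repeat.

**Lemma 2.1.** *Let $D\ge8$ be a power of two and let $m\ge32D^4$ be a power of four. There is a polyhedral cone $H_{m,D}\subseteq\mathbb R^m_+\times\mathbb R^{m/4}_+$, with a formulation of size $O(mD^2\log D)$, such that:*

*(a) for every $x\ge0$ there is $u$ with $(x,u)\in H_{m,D}$ and $\operatorname{top}_{Dt}(u)\le D\operatorname{top}_t(x)$ for all real $t\ge0$;*

*(b) every $(x,u)\in H_{m,D}$ satisfies $(D-1)\operatorname{top}_t(x)\le\operatorname{top}_{Dt}(u)$ for all integers $1\le t\le m/(32D^4)$.*

*Proof.* Put $\lambda=1/(4D^3)$, $\Delta=\Delta(\lambda)$, $B=\min\{m,\Delta^{D-1}\}$ and $N=m/B$. We define $D$ partitions of $[m]$, each into $N$ blocks of size $B$.

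If $N=1$, each partition is a single block. Otherwise, identify $[m]$ with the $N\Delta^{D-1}$ walks of $D-1$ arcs in the graph from (E). The $h$th partition groups the walks by their $h$th vertex.

Feed the entries of $x$ in each of the $DN$ blocks into a relaxed sorting network. Keep the first $\ell=B/(4D)$ outputs of each network; note that $\ell$ is an integer. These $DN\ell=m/4$ outputs form $u$. The size is $O(Dm\log B)=O(mD^2\log D)$.

For (a), use the actual runs of the networks. Then every entry of $u$ is an entry of $x$, and each entry of $x$ is used at most $D$ times. The first expression in (1) gives the bound.

For (b), let $T\subseteq[m]$ have size $1\le t\le m/(32D^4)$. Call a block *heavy* if it contains more than $\ell$ elements of $T$. We claim that some element of $T$ lies in at most one heavy block.

If $N=1$, no block is heavy. Otherwise let $A_h$ be the set of vertices whose blocks in partition $h$ are heavy, so $|A_h|\le t/\ell=4Dt/B$. For $h<h'$, the number of walks with $h$th vertex in $A_h$ and $h'$th vertex in $A_{h'}$ is

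$$B\,\mathbf 1_{A_h}^\top P^{h'-h}\mathbf 1_{A_{h'}}\le B\Big(\frac{|A_h||A_{h'}|}{N}+\lambda\sqrt{|A_h||A_{h'}|}\Big)\le\frac{16D^2t^2}{m}+4D\lambda t\le\frac{3t}{2D^2}.$$

There are fewer than $D^2/2$ pairs $h<h'$. Hence fewer than $t$ walks lie in two heavy blocks, which proves the claim.

Take an element given by the claim, assign it to $D-1$ of its blocks that are not heavy, and delete it from $T$. Repeat with the remaining set until it is empty. When a block first receives an element, it contains at most $\ell$ of the remaining elements. It therefore receives at most $\ell$ elements in total.

By (3), the sum of $x$ over the $j\le\ell$ elements assigned to a block is at most the sum of the first $j$ outputs of that block. Summing over the blocks bounds $(D-1)x(T)$ by a sum of $(D-1)t$ distinct coordinates of $u$. Since $u\ge0$, this proves (b). ∎

**Iterating the step.** One step loses a factor $D/(D-1)$. We let $D$ grow fast enough that these factors have a bounded product, and slowly enough that the sizes have a linear sum.

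Let $n$ be a power of four, and set

$$m_j=n/4^j,\qquad D_j=2^{\lfloor j/2\rfloor+3},\qquad M_j=D_0\cdots D_{j-1},\qquad F_j(t)=M_j\operatorname{top}_{t/M_j}(y),$$

with $M_0=1$. Each $F_j(t)$ is linear in $y\in\mathcal D$, and $F_{j+1}(D_jt)=D_jF_j(t)$. Let $J$ be the first index with $m_J<32D_J^4$.

Define $C_n$ as the set of $(x,y)\in\mathbb R^n_+\times\mathcal D$ for which there are vectors $x^0=x,x^1,\dots,x^J$ with

$$(x^j,x^{j+1})\in H_{m_j,D_j}\qquad\text{for }0\le j<J,\tag{4}$$

$$\operatorname{top}_t(x^j)\le F_j(t)\qquad\text{for }0\le j\le J\text{ and }t\in\{1,2,4,\dots,m_j\}\text{ with }t>\frac{m_j}{32D_j^4}.\tag{5}$$

**Proposition 2.2.** *The cone $C_n$ has a linear formulation of size $O(n)$. For $x\ge0$ and $y\in\mathcal D$,*

$$x\prec_w y\ \Longrightarrow\ (x,y)\in C_n\ \Longrightarrow\ x\prec_w4y.$$

*Proof.* Level $j$ has $O(\log D_j)$ constraints of type (5), each of size $O(m_j)$. The total size is therefore
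$$\sum\nolimits_jO(m_jD_j^2\log D_j)=\sum\nolimits_jO\big(n2^{-j}(j+1)\big)=O(n).$$

Suppose $x\prec_w y$, and choose $x^1,\dots,x^J$ by Lemma 2.1(a). By induction, $\operatorname{top}_t(x^j)\le F_j(t)$ for all real $t\ge0$. Thus (5) holds.

Now suppose that (4) and (5) hold. Let $\kappa_j=2\prod_{j\le i<J}D_i/(D_i-1)$. We show by downward induction on $j$ that
$$\operatorname{top}_t(x^j)\le\kappa_jF_j(t)\qquad\text{for all }t\in[m_j].$$

If $t>m_j/(32D_j^4)$, round $t$ up to a power of two $t'$. Then (5) and concavity give $\operatorname{top}_t(x^j)\le F_j(t')\le2F_j(t)$. This covers every $t$ when $j=J$. For smaller $t$ we have $j<J$, and Lemma 2.1(b) gives

$$\operatorname{top}_t(x^j)\le\frac{\operatorname{top}_{D_jt}(x^{j+1})}{D_j-1}\le\frac{\kappa_{j+1}F_{j+1}(D_jt)}{D_j-1}=\kappa_jF_j(t).$$

Finally, $\sum_j1/D_j\le1/2$. Hence $\prod_j(1-1/D_j)\ge1/2$ and $\kappa_0\le4$. ∎

## 3 Accurate Formulations via Near-Sorting Networks

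Our main result reduces the factor 4 to $1+1/k$, and confines the error to the entries of $y$ after the $k$th.

**Theorem 3.1.** *For all integers $2\le k\le n$ there is a polyhedral cone $R_{n,k}\subseteq\mathbb R^n\times\mathcal D$, with a linear formulation of size $O(n\log k)$, such that for all $x\in\mathbb R^n$ and $y\in\mathcal D$:*

*(a) if $|x|\prec_w y$, then $(x,y)\in R_{n,k}$;*

*(b) if $(x,y)\in R_{n,k}$, then*

$$\operatorname{top}_t(|x|)\le\sum_{i\le t}y_i+\frac1k\sum_{k<i\le t}y_i\qquad\text{for all }t\in[n].$$

Since $y$ is a variable, we may constrain it further. As in [11], a nonnegative set $S$ is *closed under sorting* if it contains the decreasing rearrangement of each of its points.

**Corollary 3.2.** *Let $S\subseteq\mathbb R^n_+$ be convex and closed under sorting, and let $2\le k\le n$. Adding $O(n\log k)$ variables and linear constraints to a description of $S$ gives a set $Q$ with*

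$$\mathcal P_\pm(S)\subseteq Q\subseteq(1+1/k)\,\mathcal P_\pm(S).$$

*The sets $Q$ and $\mathcal P_\pm(S)$ contain the same $k$-sparse vectors. They are equal if every point of $S$ is $k$-sparse, and in particular if $k=n$.*

*Proof.* Let $Q=\{x:(x,y)\in R_{n,k}\text{ for some }y\in S\}$. This set is convex, and by (a) it contains all signed permutations of the points of $S$.

By (b), a feasible pair satisfies $|x|\prec_w(1+1/k)y$. If $y$ is $k$-sparse, the error term in (b) vanishes. If $x$ is $k$-sparse, only the inequalities with $t\le k$ are needed. In both cases $|x|\prec_w y$. Now apply (2). ∎

Taking $k=\min\{n,\lceil1/\varepsilon\rceil\}$ gives a $(1+\varepsilon)$-approximate formulation with additional size $O(n\log\min\{n,1/\varepsilon\})$.

**A network that misplaces few entries.** We begin with a network whose positional error is proportional to the number of wires.

**Lemma 3.3.** *Let $m$ be a power of four and $0<\eta\le1/2$. There is a network on $m$ wires with $O(m\log(1/\eta))$ comparators that, on every 0/1 input with $s$ ones, leaves at most $\eta s$ ones at positions greater than $s+\eta m$.*

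*Proof.* Choose a power $\lambda$ of $1/4$ with $\eta/12<\lambda\le\eta/3$. Put $\Delta=\Delta(\lambda)$ and $B=\Delta/\lambda$. If $m\le B$, use a sorting network. Otherwise take the graph from (E) on $N=m/B$ vertices and proceed as follows.

1. Give each vertex $B$ wires and sort them.
2. Deal the sorted wires of each vertex cyclically to its $\Delta$ outgoing arcs.
3. Sort the $B$ wires arriving at each vertex $b\in[N]$, and put the $j$th of them at position $(j-1)N+b$.

This takes $O(m\log B)=O(m\log(1/\eta))$ comparators.

Let $\sigma_a$ be the initial number of ones at vertex $a$. Each arc leaving $a$ carries at most $\sigma_a/\Delta+1$ ones. Hence the number $\sigma'_b$ of ones arriving at $b$ satisfies

$$\sigma'_b\le\Delta+(P\sigma)_b=\lambda B+s/N+e_b,\qquad e:=\big(P-\tfrac1N\mathbf 1\mathbf 1^\top\big)\sigma.$$

Here $\|e\|_2^2\le\lambda^2\|\sigma\|_2^2\le\lambda^2Bs$.

Let $h=\lceil s/N+2\lambda B\rceil$. Using $(v-c)_+\le v^2/(4c)$ for $c>0$, the number of ones after position $hN$ is

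$$\sum_b(\sigma'_b-h)_+\le\sum_b(e_b-\lambda B)_+\le\frac{\|e\|_2^2}{4\lambda B}\le\frac{\lambda s}{4}.$$

Since $N\le\lambda m$, we have $hN\le s+2\lambda m+N\le s+\eta m$. ∎

Applying this network to shorter and shorter prefixes makes the error proportional to $s$.

**Lemma 3.4.** *Let $n$ be a power of four and $0<\delta\le1/2$. There is a network $\mathcal N$ with $O(n\log(1/\delta))$ comparators such that $|\mathcal N(T)\setminus[s]|\le\delta s$ for every $s$ and every $T\subseteq[n]$ of size $s$.*

*Proof.* Let $m_j=n/4^j$ and $\eta_j=\delta2^{-j}/18$. In round $j=0,\dots,\log_4n$, apply Lemma 3.3 with parameter $\eta_j$ to the first $m_j$ wires. The number of comparators is
$$\sum\nolimits_jO\big(n4^{-j}(j+\log(1/\delta))\big)=O(n\log(1/\delta)).$$

Fix an input with $s\ge1$ ones. The intervals $I_j=(\max\{s,m_{j+1}\},\,m_j]$, over those $j$ with $m_j\ge s$, partition $(s,n]$. No round after round $j$ touches $I_j$.

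At most $s$ ones enter round $j$. So at most $\eta_js$ ones end up in $I_j$ beyond position $s+\eta_jm_j$. The interval $I_j$ has at most $\eta_jm_j$ other positions. It has none unless $s+\eta_jm_j>m_j/4$, which forces $m_j<8s$.

Thus $I_j$ holds at most $9\eta_js$ ones. Summing over $j$ gives at most $\delta s$. ∎

**The formulation.** By padding $x$ and $y$ with zeros, we may assume that $n$ is a power of four. Put $q=10k$, and let $\mathcal N$ be the network of Lemma 3.4 with $\delta=1/q$. For $y\in\mathcal D$, define the thinned vector

$$y'=(y_q,y_{2q},y_{3q},\dots,0,\dots,0)\in\mathcal D,$$

where $y_i=0$ for $i>n$. Let $R_{n,k}$ consist of the pairs $(x,y)\in\mathbb R^n\times\mathcal D$ for which there are $a,z,r\in\mathbb R^n_+$ with

$$-a\le x\le a,\tag{6}$$

$$a\text{ and }z\text{ are the input and output of the relaxation of }\mathcal N,\tag{7}$$

$$z\le y+r,\tag{8}$$

$$r([t])\le\operatorname{top}_{\lfloor t/q\rfloor}(y')\qquad\text{for }t\in[n],\tag{9}$$

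$$(r,y')\in C_n.\tag{10}$$

The vector $r$ holds the entries that the network misplaces. A test set of size $t$ is itself nearly sorted by $\mathcal N$. Constraint (9) controls $r$ on the part of the test set that arrives in $[t]$, and the coarse constraint (10) controls it on the small part that does not.

*Proof of Theorem 3.1.* The size bound follows from Lemma 3.4 and Proposition 2.2.

(a) For fixed $y$, the set of feasible $x$ is convex and invariant under sign changes. By (2), we may therefore assume that $x$ is a permutation of $y$.

Let $g_s=y_s-y_{s+1}\ge0$. There is a chain $T_1\subset\dots\subset T_n$ with $|T_s|=s$ such that

$$x=\sum_sg_s\mathbf 1_{T_s},\qquad y=\sum_sg_s\mathbf 1_{[s]},\qquad y'=\sum_sg_s\mathbf 1_{[\lfloor s/q\rfloor]}.$$

Take $a=x$ and use the actual run of $\mathcal N$. Comparators commute with thresholding, so the output is $z=\sum_sg_s\mathbf 1_{\mathcal N(T_s)}$. Set
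$$E_s=\mathcal N(T_s)\setminus[s],\qquad r=\sum_sg_s\mathbf 1_{E_s}.$$
Then (6)–(8) hold, and $|E_s|\le\lfloor s/q\rfloor$ by Lemma 3.4.

The set $E_s\cap[t]$ is empty unless $s<t$. Hence

$$r([t])\le\sum_sg_s\min\{\lfloor s/q\rfloor,\lfloor t/q\rfloor\}=\operatorname{top}_{\lfloor t/q\rfloor}(y'),$$

which is (9). By sublinearity,
$$\operatorname{top}_t(r)\le\sum_sg_s\min\{t,\lfloor s/q\rfloor\}=\operatorname{top}_t(y').$$
So $r\prec_w y'$, and Proposition 2.2 gives (10).

(b) Take any solution of (6)–(10) and any set $T$ of size $t$. Put $U=\mathcal N(T)$, so that $|U|=t$ and $|U\setminus[t]|\le\lfloor t/q\rfloor$. By (3), (8), (9) and Proposition 2.2,

$$|x|(T)\le z(U)\le y(U)+r([t])+r(U\setminus[t])\le\operatorname{top}_t(y)+(1+4)\sum_{1\le j\le t/q}y_{jq}.$$

Because $y$ is sorted, $5y_{jq}\le\frac1k\sum_{jq-5k<i\le jq}y_i$. For $1\le j\le t/q$ these index ranges are disjoint and lie in $(k,t]$. This proves (b). ∎

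## 4 Formulations for the Norms

Throughout this section $n\ge2$ and $0<\varepsilon\le1/2$.

**The OWL norm.** Here $S=\{y\in\mathcal D:\langle w,y\rangle\le1\}$. Replacing the right-hand side 1 by a variable gives the norm cone. The lower bound below counts faces as in [6], and adds a volume estimate in the spirit of [3].

**Proposition 4.1.** *Let $L=\min\{n,1/\varepsilon\}$. Every OWL ball has a $(1+\varepsilon)$-approximate linear formulation of size $O(n\log L)$. For $w=(n,n-1,\dots,1)$, every such formulation has $\Omega(n\log L)$ inequalities.*

*Proof.* The upper bound is Corollary 3.2.

For the lower bound, let $\mathbb B$ be the unit ball. Suppose that $\mathbb B\subseteq Q\subseteq(1+\varepsilon)\mathbb B$ and that $Q$ has a formulation with $m$ inequalities. Distinct faces of $Q$ lift to distinct faces of the extension. Hence $Q$ has at most $2^m$ facets, and lifting a maximal chain of faces shows that $m\ge n$.

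Write the facet inequalities as $\langle a,x\rangle\le1$. Each such $a$ lies in the polar $\mathbb B^\circ=\mathcal P_\pm(\{w\})$, so $\|a\|_2\le\|w\|_2$.

Every permutation $v$ of $w$ has $\|v\|_w=\|w\|_2^2$. Since $Q\subseteq(1+\varepsilon)\mathbb B$, some facet normal $a$ satisfies $\langle a,v\rangle\ge(1-\varepsilon)\|w\|_2^2$. It follows that

$$\|a-v\|_2^2\le2\varepsilon\|w\|_2^2\le2\varepsilon n^3.$$

The points $v$ are integral, so the unit cubes centered at them have disjoint interiors. The cubes belonging to one $a$ lie in a Euclidean ball of radius $\rho\sqrt n$, where
$$\rho=n\sqrt{2\varepsilon}+\tfrac12\le2n/\sqrt L.$$
That ball has volume at most $(\sqrt{2\pi e}\,\rho)^n$. Since $n!\ge(n/e)^n$, we obtain $2^m\ge(\sqrt L/23)^n$. Together with $m\ge n$, this gives $m=\Omega(n\log L)$. ∎

In particular, the size in Theorem 3.1 has the optimal order for every $2\le k\le n$.

**The smooth OWL norm.** For $1\le p\le\infty$ and $\rho_1\ge\dots\ge\rho_n\ge0$, let

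$$\mathbb B_{p,\rho}=\operatorname{conv}\bigcup_{i\in[n]}\{x:|\operatorname{supp}(x)|\le i,\ \|x\|_p\le\rho_i\}.$$

The smooth OWL ball has $\rho_i=(w_1+\dots+w_i)^{1/p-1}$. The $(k,p)$-support ball has $\rho=\mathbf 1_{[k]}$. Lim models the set $S$ for the smooth OWL norm by a chain of $n$ conic constraints [11, (12)–(15)]. We apply his chain to blocks of coordinates.

**Proposition 4.2.** *The set $\mathbb B_{p,\rho}$ has a $(1+\varepsilon)$-approximate formulation of size $O(n\log(1/\varepsilon))$ whose only nonlinear constraints are $O(\min\{n,\varepsilon^{-1}\log n\})$ three-dimensional $\ell_p$ cones. For $p=2$ it has a purely linear $(1+\varepsilon)$-approximate formulation of size $O(n\log(1/\varepsilon))$.*

*Proof.* Put $\delta=\varepsilon/4$. Define endpoints $t_0=0$ and $t_{j+1}=\min\{n,\lfloor(1+\delta)t_j\rfloor+1\}$, ending at $t_d=n$. Then $d=O(\min\{n,\varepsilon^{-1}\log n\})$. Each $t\in[n]$ is at most $1+\delta$ times the largest endpoint not exceeding it.

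For $\zeta\in\mathbb R^d$, let $y(\zeta)$ equal $\zeta_j(t_j-t_{j-1})^{-1/p}$ on the block $(t_{j-1},t_j]$. This map preserves the $\ell_p$ norm. Let $U_j$ be the unit $\ell_p$ ball on the first $j$ coordinates of $\mathbb R^d$, and put

$$K=\operatorname{conv}\bigcup_{j\in[d]}\rho_{t_j}U_j,\qquad S=y(K)\cap\mathcal D.$$

Then $\mathcal P_\pm(S)\subseteq\mathbb B_{p,\rho}$.

Conversely, let $a\in\mathcal D$ be supported on $[i]$, with $\|a\|_p\le\rho_i$. Average $a$ over each block contained in $[i]$ and set the other coordinates to zero. The resulting vector $y$ lies in $S$, because averaging does not increase the norm and $\rho$ is nonincreasing. For $t\in[n]$, let $t'$ be the largest endpoint not exceeding $\min\{t,i\}$. Then

$$\operatorname{top}_t(a)\le(1+\delta)\operatorname{top}_{t'}(a)=(1+\delta)\operatorname{top}_{t'}(y)\le(1+\delta)\operatorname{top}_t(y).$$

Hence $\mathbb B_{p,\rho}\subseteq(1+\delta)\mathcal P_\pm(S)$.

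The set $K$ is described by

$$b,l\ge0,\qquad\sum_jb_j\le1,\qquad l_{d+1}=0,\qquad\|(\zeta_j,l_j)\|_p\le\rho_{t_j}b_j+l_{j+1}\quad\text{for }j\in[d].\tag{11}$$

Indeed, $cU_j$ consists of the vectors $(\zeta',\zeta_j)$ such that $\zeta'\in lU_{j-1}$ and $\|(\zeta_j,l)\|_p\le c$ for some $l\ge0$. By induction, the first $j$ conic constraints can be satisfied by a choice of $l_1,\dots,l_j$ exactly when
$$(\zeta_1,\dots,\zeta_j)\in l_{j+1}U_j+\sum_{i\le j}\rho_{t_i}b_iU_i.$$
Apply Corollary 3.2 with accuracy $\delta$ and scale the result by $1+\delta$. This proves the first claim.

For $p=2$, let $\gamma=\delta/(2d)$. By [3], some polyhedral cone with a formulation of size $O(\log(1/\gamma))$ lies between $\{\|(u,v)\|_2\le c\}$ and $\{\|(u,v)\|_2\le(1+\gamma)c\}$. Substitute it for each cone in (11). The same induction shows that this enlarges $K$ by a factor of at most $(1+\gamma)^d\le1+\delta$. The total factor is at most $(1+\delta)^3\le1+\varepsilon$.

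The substitution has size $O(d\log(d/\varepsilon))$. If $\varepsilon\le n^{-1/2}$, this is $O(n\log(1/\varepsilon))$, because $d\le n\le\varepsilon^{-2}$. Otherwise $d=O(\sqrt n\log n)$, and it is $O(n)$. ∎

**Arbitrary symmetric norms.** Discretizations of a symmetric norm by polynomially many sorted vectors are known [2, 4]. We need only $O(n)$ vectors, which the corridor argument of Kolmogorov and Tikhomirov [10] supplies at the cost of a factor 2.

**Proposition 4.3.** *The unit ball $\mathbb B$ of every symmetric norm on $\mathbb R^n$ has a $(2+\varepsilon)$-approximate linear formulation of size $O(n\log(1/\varepsilon))$.*

*Proof.* Let $h=\lceil\log_2n\rceil$. For $y\in\mathcal D$ with $y_1=1$, define $f_y(u)=\log_2\operatorname{top}_{2^u}(y)$ on $[0,h]$. Then $f_y(0)=0$, the function $f_y$ is nondecreasing, and $f_y(u)-u$ is nonincreasing.

Consider the $2^h<2n$ continuous functions $g$ with $g(0)=0$ and slope 0 or 1 on each interval $[j,j+1]$. For every $y$, one of them satisfies $0\le f_y-g\le1$. To construct it, suppose the bound holds at $j$.

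- If $f_y(j+1)-g(j)\ge1$, take slope 1. Then $f_y-g$ is nonincreasing on $[j,j+1]$ and ends at a nonnegative value.
- Otherwise take slope 0. Then $f_y-g$ is nondecreasing on $[j,j+1]$ and ends below 1.

For each $g$, the vectors $y$ with $0\le f_y-g\le1$ form a compact class. From each nonempty class choose a vector $v_g$ of least norm, and let $S=\operatorname{conv}\{v_g/\|v_g\|\}$. This set lies in $\mathbb B\cap\mathcal D$ and has a formulation of size $O(n)$.

Every $y$ in the class of $g$ satisfies $y\prec_w2v_g$ and $\|y\|\ge\|v_g\|$. Therefore $y/\|y\|\prec_w2v_g/\|v_g\|$. By (2),
$$\mathcal P_\pm(S)\subseteq\mathbb B\subseteq2\mathcal P_\pm(S).$$
Apply Corollary 3.2 with accuracy $\varepsilon/2$ and scale by 2. ∎

Permutation invariance is essential here. Rudelson [16, Corollary 1.2] shows that norms invariant only under sign changes can require exponentially many inequalities for any constant factor.

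## 5 Scope and Observations

- **Unsigned hulls.** The theorem in [11] also covers the hull $\mathcal P(S)$ of unsigned permutations. For this, add $x\ge0$ and $x([n])=y([n])$ to $R_{n,k}$. The result contains $\mathcal P(S)$, and equals it when $S$ is $k$-sparse. In general, $x/(1+1/k)\le\tilde x$ for some $\tilde x\in\mathcal P(\{y\})$ by [12, 5.A.9]. Since $x$ and $\tilde x$ have equal sums, $\|x-\tilde x\|_1\le(2/k)\|x\|_1$.
- **Sparse solutions.** Suppose an objective is minimized over the set $Q$ of Corollary 3.2 and the minimizer is $k$-sparse. Then it is an exact minimizer over $\mathcal P_\pm(S)$.
- **The standard $k$-support norm.** Its variational formula [13] already gives an exact second-order cone formulation of size $O(n)$, to which [3] applies. We claim no new size bound for that norm.
- **Practical use.** The bounds improve on $O(n\log n)$ when $\log(1/\varepsilon)=o(\log n)$. They inherit the large constants of the networks in [1] and of the expander powers. We have not implemented the formulations and make no claim about solver times.
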